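# Probabilistic Partial Set Covering with Linear Thresholds: An Approximation Scheme and a Sharp Threshold in the Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which risk levels the probabilistic partial set covering problem (PPSC) under the linear threshold model has an approximation scheme. The problem asks for a cheapest selection of sets that covers at least $\tau$ of $m$ items with probability at least $1-\epsilon$. For $0<\epsilon\le 1/2$ and arbitrary nonnegative costs, we give a randomized $(1+\delta)$-approximation algorithm with running time $(N/\epsilon)^{O_\delta(1)}$, where $N$ is the input length. Its output satisfies the chance constraint exactly. Hence PPSC has a polynomial-time approximation scheme at every inverse-polynomial risk level. Under the Gap Exponential Time Hypothesis this range is best possible: once $\epsilon$ may decay faster than every polynomial, no constant factor is achievable. We also show that the problem is strongly NP-hard at every fixed risk level in $(0,1/2]$.

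## 1. Introduction

A chance-constrained program [3] seeks a cheapest decision that meets a requirement with a prescribed probability. We study one such program, the probabilistic partial set covering problem (PPSC) of Wu and Küçükyavuz [15], under the linear threshold model of Kempe et al. [10].

There are $n$ sets $j\in V_1$ with costs $b_j\ge0$, and $m$ items $i\in V_2$. The weights $a_{ij}\ge 0$ satisfy $\sum_j a_{ij}\le1$. A selection $X\subseteq V_1$ covers the items independently, item $i$ with probability $p_i(X)=\sum_{j\in X}a_{ij}$. Let $\sigma(X)$ count the covered items, and write $b(X)=\sum_{j\in X}b_j$. For a target $\tau\in\{1,\dots,m\}$ and a risk level $\epsilon$, the problem is
$$\min\{\,b(X):\ \mathbb P(\sigma(X)\ge\tau)\ge1-\epsilon,\ X\subseteq V_1\}.\tag{1}$$
All data are rational, with total encoding length $N$.

Wu and Küçükyavuz [15] solve (1) by a compact mixed-integer program, by cut generation with a probability oracle, and by sampling. They also treat an independent coverage model, which contains set covering and inherits its logarithmic inapproximability [16]. That reduction does not apply to (1), where two sets cannot both cover an item with certainty. How well, then, can (1) be approximated if the chance constraint must hold exactly? We show that the risk level decides the answer.

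An approximation scheme faces three obstacles. First, the constraint has no fixed curvature: it is convex in $p$ for $\tau=m$ and reverse convex for $\tau=1$. Second, a small risk level rewards concentrating weight on a few items, as in a dense subgraph problem. There can be order $\log(1/\epsilon)$ such items, too many to enumerate. Third, the optimal selection may satisfy the constraint with equality, so every error in the probability must be paid for with extra cost.

To overcome them, we optimize the exponent of a Chernoff bound, with an error smaller than the gain from a slightly larger budget. The concentrated items split into weakly interacting clusters, which we sample. If the gain from extra budget is large, it absorbs the inaccuracy of the Chernoff bound. If it is small, we can locate the optimum closely enough to finish by linear programming.

The closest earlier guarantee is that of Zhang et al. [16]. For unit costs on bipartite networks, they obtain a logarithmic factor together with an additive error $O(\sqrt{m+n})$. We know of no earlier constant factor for (1). Li and Yuan [12] and De [6] give approximation schemes for stochastic knapsack problems, in which the selected objects contribute independently and a constraint is relaxed. In contrast, the sets in (1) interact through common items, and we relax neither $\tau$ nor $\epsilon$.

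Several of our tools have precedents. Nemirovski and Shapiro [14] use exponential moments to approximate chance constraints. Daskalakis and Papadimitriou [5] separate Bernoulli sums of large and small variance. We also adapt region growing from Leighton and Rao [11], parametric submodular minimization as used by Nagano et al. [13], and the rounding of basic solutions from Frieze and Clarke [8].

The paper proceeds as follows. In Section 2, we give an algorithm for a general class of budgeted supermodular maximization problems. In Section 3, we apply it to (1) and obtain the approximation scheme (Theorem 3.4). In Section 4, we show that its range of risk levels cannot be extended and that the exponent of its running time must depend on $\delta$. We conclude in Section 5.

Throughout, $\delta\in(0,1/10]$ is rational, $O_\delta(\cdot)$ hides constants that depend only on $\delta$, and to *guess* means to try all possibilities.

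## 2. Maximizing a Logarithmic Coverage Function under a Budget

For rational data $\alpha_{ij}\ge0$ and $y_i^0$, let
$$y_i(X)=y_i^0-\sum_{j\in X}\alpha_{ij},\qquad \Psi(X)=-\sum_{i\in V_2}\ln y_i(X),$$
where $y_i(V_1)>0$ for all $i$. The function $\Psi$ is nondecreasing and supermodular. In this section $N$ is the length of these data and the costs, and $0<b_j\le\delta$ for all $j$.

We compete with an unknown selection $X^*$ satisfying $b(X^*)\le1$. The gain from a little extra budget is
$$g=\max\{\Psi(X^*\cup U)-\Psi(X^*):\ b(U)\le2\delta\}.\tag{2}$$
Suppose that we are given an integer $K\ge\max\{1,g\}$. Put $M=4K/\delta$ and $c_j=2Kb_j/\delta$, so that $b(T)\le2$ implies $c(T)\le M$.

### 2.1. Sampling Clusters of Items

Fix a selection $X$, and let $j$ range over $V_1\setminus X$. Put $r_{ij}=\alpha_{ij}/y_i(X)$ and $r_i(U)=\sum_{j\in U}r_{ij}$. Then $\sum_jr_{ij}<1$, and
$$f(U):=\Psi(X\cup U)-\Psi(X)=-\sum_i\ln(1-r_i(U)).$$
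Call $X$ *stable* if $\sum_ir_{ij}\le c_j$ for all $j\notin X$. The tangents of $-\ln(1-r)$ give the lower bounds
$$t_w(r):=\ln w+1-w(1-r)\le-\ln(1-r),\qquad w>0.$$

Fix a rational $\gamma\in(0,1/4]$. A *label* is a number $(1+\gamma)^k$ with $0\le k\le\bar k$, where $\bar k=O_\gamma(N^{O(1)})$ makes the top label exceed every $y_i(X)/y_i(V_1)$. A *cluster* $G$ is a set of items, each carrying a label $w_i>1$. Define
$$\kappa(G)=\sum_{i\in G}\ln w_i,\qquad \beta_j(G)=\sum_{i\in G}w_ir_{ij},\qquad \operatorname{vol}(G)=\sum_j\min\{c_j,\beta_j(G)\}.$$

Let $X$ be stable, and let $T\subseteq V_1\setminus X$ have $c(T)\le M$. Then $\sum_ir_i(T)\le M$. A labelling $w$ of all items is *admissible* for $T$ if $w_i(1-r_i(T))\le1$ for all $i$. Let $H=\{i:w_i>1\}$. Subsets of $H$ always carry the labels $w$.

Every $i\in H$ has $r_i(T)\ge\gamma/2$ and $\sum_{j\notin T}w_ir_{ij}\le1$. Therefore
$$|H|\le 2M/\gamma,\qquad \sum_{j\notin T}\beta_j(H)\le 2M/\gamma,\qquad \operatorname{vol}(H)\le3M/\gamma.\tag{3}$$
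For the largest admissible labelling, $u_i=1-w_i(1-r_i(T))$ lies between $0$ and $\min\{\gamma,r_i(T)\}$. Since $-\ln(1-u_i)\le u_i+u_i^2$, this labelling satisfies
$$f(T)\le\sum_it_{w_i}(r_i(T))+\gamma M\le\kappa(H)+2M.\tag{4}$$

The next lemma finds the pieces of $H$ without knowledge of $T$.

**Lemma 2.1.** *Let $X$ be stable. In time $(Ne^M)^{O_\gamma(1)}$ we can draw a list of clusters with the following property. For any fixed $T$ with $c(T)\le M$ and any fixed admissible $w$, one of the following holds with probability at least $1-1/(3n+6)$.*

*(a) The list contains some $G\subseteq H$ with $\kappa(G)>17M$.*

*(b) The list contains the parts of a partition $G_1,\dots,G_q$ of $H$, and there are indices $l(j)$, $j\in T$, such that*
$$\sum_l\operatorname{vol}(G_l)\le3M/\gamma,\qquad \sum_{j\in T}\ \sum_{l\ne l(j)}\beta_j(G_l)\le4\gamma M.$$

*Proof.* A run starts from a uniformly random one-item cluster. From a cluster $G$ it draws item $i$ with probability
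$$\phi_i(G)=\frac1{\operatorname{vol}(G)}\sum_j\min\{1,\beta_j(G)/c_j\}\,r_{ij}.$$
By stability, these numbers sum to at most $1$. The run then draws the label $(1+\gamma)^k$, $1\le k\le\bar k$, with probability $2^{-k}$, and adds the labelled item. It stops if a draw fails, an item repeats, or $\operatorname{vol}(G)=0$. We list every visited cluster and all its extensions by one labelled item.

Fix a nonempty $H'\subseteq H$. Call a nonempty $G\subseteq H'$ *closed in $H'$* if $\sum_{i\in H'\setminus G}w_i\phi_i(G)\le\gamma^3$. A run *succeeds* if it lists a subset of $H'$ that is closed or has $\kappa>17M$.

Choose $C$ with $(1+\gamma)^{C-1}\ge2\gamma^{-3}$. We claim that a run at $G\subseteq H'$ with $\kappa(G)\le17M$ succeeds with probability at least $e^{-C(17M-\kappa(G))}$. This is clear if $G$ is closed, which includes $G=H'$, or if one more item of $H'$ takes $\kappa$ above $17M$. Otherwise, write $w_i=(1+\gamma)^{k_i}$. By downward induction on $|G|$, the probability is at least the claimed bound times
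$$\sum_{i\in H'\setminus G}\phi_i(G)\,2^{-k_i}w_i^C\ \ge\ \gamma^{-3}\sum_{i\in H'\setminus G}\phi_i(G)w_i>1.$$
This proves the claim. Thus a run succeeds with probability at least $e^{-17CM}/(m\bar k)$. With $(Ne^M)^{O_\gamma(1)}$ runs, a union bound gives success for all of the at most $2^m$ sets $H'$, with the stated probability.

Suppose this happens and (a) fails. Choose listed clusters $G_1$ closed in $H$, $G_2$ closed in $H\setminus G_1$, and so on. Put $W=\sum_l\operatorname{vol}(G_l)$ and
$$I_j=\sum_l\min\{1,\beta_j(G_l)/c_j\}\sum_{l'>l}\beta_j(G_{l'}).$$
Closedness gives $\sum_jI_j\le\gamma^3W$.

Let $l(j)$ be the first index at which the partial sums of $\beta_j(G_l)$ reach $\gamma c_j$, or $q$ if they never do. The terms before $l(j)$ sum to less than $\gamma c_j$. If there are later terms, then $\sum_{l\le l(j)}\min\{1,\beta_j(G_l)/c_j\}\ge\gamma$, so they sum to at most $I_j/\gamma$. Hence
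$$\sum_{j\in T}\sum_{l\ne l(j)}\beta_j(G_l)\le\gamma M+\gamma^2W.$$
Bounding the term $l(j)$ of $W$ by $c_j$ and using (3), we get $W\le2M/\gamma+M+\gamma M+\gamma^2W$. So $W\le3M/\gamma$, and (b) follows. ∎

### 2.2. Combining the Clusters

We combine inexpensive clusters by a greedy rule. For supermodular functions, this rule loses nothing in value.

**Lemma 2.2.** *Let $F$ be nondecreasing and supermodular with $F(\emptyset)=0$. Let $\mathcal F$ be a family of selections of cost at most $\delta$ that contains all singletons and is closed under taking subsets. Starting from $Z_0=\emptyset$, obtain $Z_{k+1}$ by adding a nonempty $U\in\mathcal F$, disjoint from $Z_k$, that maximizes $(F(Z_k\cup U)-F(Z_k))/b(U)$.*

*If $T$ is partitioned into parts $P\in\mathcal F$, then some $Z_k$ has $b(Z_k)\le b(T)+\delta$ and $F(Z_k)\ge\sum_PF(P)$.*

*Proof.* Assume $T\neq\emptyset$, and take the first $k$ with $b(Z_k)\ge b(T)$. Let $\lambda\ge0$ be the smallest ratio among the first $k$ steps, attained in the step that leaves $Z$. Put $h=F-\lambda b$.

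For $l<k$, the choice of step $l$ gives $h(Z')\le h(Z_{l+1})$ whenever $Z_l\subseteq Z'\subseteq Z_{l+1}$. So for every $S\subseteq Z_k$, supermodularity gives
$$h(S\cup Z_{l+1})-h(S\cup Z_l)\ge h(Z_{l+1})-h((S\cup Z_l)\cap Z_{l+1})\ge0.$$
Summing over $l$ yields $h(S)\le h(Z_k)$.

Each part satisfies $h(P)-h(P\cap Z)\le h(P\cup Z)-h(Z)\le0$. Therefore
$$\sum_Ph(P)\le\sum_Ph(P\cap Z)\le h(T\cap Z)\le h(Z_k).$$
Adding $\lambda b(T)\le\lambda b(Z_k)$ completes the proof. ∎

Algorithm 1 prepares a starting selection from which the remaining gain is $O(M)$. It is first called with $X=\emptyset$. Put $\zeta=\frac14\min\{1/m,\min_jc_j\}$. The maximization in Step 3 takes polynomial time by submodular function minimization [9].

**Algorithm 1: Search($X$)**

1. While some $j\notin X$ has $\sum_ir_{ij}>c_j$, add $j$ to $X$ and update $r$.
2. Draw the list of Lemma 2.1 with $\gamma=1/4$. For each listed $G$, let $U(G)=\{j:\beta_j(G)>c_j\}$.
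3. For each $U(G)$ of cost at most $\delta$, maximize $f-c$ over its subsets to within $\zeta$. If one of the resulting subsets is nonempty, add it to $X$ and return to Step 1.
4. Output $X$. Call Search($X\cup U(G)$) for every listed $G$ with $b(U(G))>\delta$ and $b(X\cup U(G))\le2$.

**Proposition 2.3.** *In randomized time $(Ne^K)^{O_\delta(1)}$ we can compute a list that, with probability at least $2/3$, contains selections $X^1\subseteq X^2$ with the following properties.*

*(i) Some $Y\supseteq X^*\cup X^1$ has $\Psi(Y)-\Psi(X^*)\le K$ and $\Psi(Y)-\Psi(X^1)\le15M$.*

*(ii) $b(X^2)\le b(X^*)+4\delta$ and $\Psi(X^2)\ge\Psi(X^*)+g-K/4$.*

*Proof.* We follow one branch of the computation. It uses Lemma 2.1 at most $n+2$ times, with fresh randomness each time, and we assume that all these uses succeed. Algorithm 1 has recursion depth at most $2/\delta$, so it runs within the stated time.

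(i) Let $U_0\subseteq V_1\setminus X^*$ maximize $\Psi(X^*\cup U)-c(U)/2$ subject to $b(U)\le2\delta$, and put $Y=X^*\cup U_0$. Then $c(U_0)/2\le\Psi(Y)-\Psi(X^*)\le K$, so $b(U_0)\le\delta$. By maximality,
$$\Psi(Y\cup U)-\Psi(Y)\le c(U\setminus Y)/2\qquad\text{whenever }b(U)\le\delta.\tag{5}$$
In particular, $\sum_i\alpha_{ij}/y_i(Y)\le c_j/2$ for $j\notin Y$. Hence Step 1 preserves the inclusion $X\subseteq Y$.

Step 3 also preserves it. A subset $U$ found there satisfies, by supermodularity and (5),
$$c(U\setminus Y)-\zeta\le f(U)-f(U\cap Y)\le c(U\setminus Y)/2,$$
which forces $U\subseteq Y$.

Now suppose that Step 4 is reached with $X\subseteq Y$. Take $T=Y\setminus X$ and its largest admissible labelling. If $\kappa(H)\le13M$, then $X^1=X$ satisfies (i) by (4).

Otherwise, (3) and either alternative of Lemma 2.1 give a listed $G\subseteq H$ with $\kappa(G)\ge\operatorname{vol}(G)+1/m$. For $j\notin Y$, admissibility gives $\beta_j(G)\le\sum_i\alpha_{ij}/y_i(Y)<c_j$. So $U=U(G)$ lies in $T$, and
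$$f(U)\ge\sum_{i\in G}t_{w_i}(r_i(U))\ge\kappa(G)-\sum_{j\in T\setminus U}\beta_j(G)\ge\kappa(G)-\operatorname{vol}(G)+c(U)>c(U)+\zeta.$$
Since Step 3 added nothing, $b(U)>\delta$. We follow the recursive call on $X\cup U\subseteq Y$. The selection grows with each call, so we eventually reach $X^1$.

(ii) Work relative to the stable selection $X=X^1$, now with $\gamma=\delta/100$. Let $U^*$ attain (2), and put $T=(X^*\cup U^*)\setminus X^1$. Then $b(X^1)+b(T)\le b(X^*)+3\delta$. The required gain $g'=\Psi(X^*)+g-\Psi(X^1)$ is at most $f(T)$, and it is at most $16M$ by (i).

Take the largest admissible labelling. If $\kappa(H)>17M$, lower labels one step at a time until $16M\le\kappa(H)\le17M$. Either by (4) or because $t_{w_i}(r_i(T))\ge\ln w_i$, we have
$$\sum_it_{w_i}(r_i(T))\ge g'-\gamma M.\tag{6}$$
Draw a new list. Alternative (a) of Lemma 2.1 is impossible, so (b) holds.

Put $J(G)=\{j:\beta_j(G)\ge\gamma c_j\}$. Call $G$ *large* if $b(J(G))>\delta$, and *small* otherwise. A large cluster has volume above $2\gamma K$, so at most $6/(\gamma^2\delta)$ of the $G_l$ are large. Guess these from the list, and let $H_0$ be their union. With $w'$ ranging over all labels, define
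$$\hat f(U)=\sum_{i\in H_0}t_{w_i}(r_i(U))+\sum_{i\notin H_0}\max_{w'}t_{w'}(r_i(U))\le f(U).$$
This function is nondecreasing and supermodular. Apply Lemma 2.2 to $F=\hat f-\hat f(\emptyset)$, where $\mathcal F$ consists of the singletons and the subsets of $J(G)$ for all small listed $G$. Output every $X^1\cup Z_k$.

Partition $T$ into the parts $T_l=\{j\in T\cap J(G_l):l(j)=l\}$, for small $G_l$, and singletons. Consider the contribution of item $i$ to $\hat f(\emptyset)+\sum_PF(P)$.

- If $i\in H_0$, it equals $t_{w_i}(r_i(T))$.
- If $i\notin H$, it is at least $r_i(T)=t_1(r_i(T))$.
- If $i$ lies in a small $G_l$, it is at least $t_{w_i}(r_i(T_l))=t_{w_i}(r_i(T))-w_ir_i(T\setminus T_l)$.

The total loss is the sum of $\beta_j(G_l)$ over small $G_l$ and $j\in T\setminus T_l$. Terms with $l\ne l(j)$ contribute at most $4\gamma M$. A term with $l=l(j)$ is below $\gamma c_j$, so these contribute at most $\gamma M$. By (6), some $Z_k$ has $b(Z_k)\le b(T)+\delta$ and
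$$f(Z_k)\ge g'-6\gamma M=g'-0.24K.$$

Finally, to keep $\hat f$ rational, round the logarithm of each label above $1$ down by at most $1/(100m)$. This loses at most $0.01K$ more. Each greedy step is then solved exactly by binary search and submodular minimization within each $J(G)$. ∎

## 3. An Application: PPSC with Linear Thresholds

We first normalize (1). We may assume that $V_1$ is feasible and that the optimal cost is positive. Guess a scaling that puts this cost in $[1/2,1]$.

Let $\eta\le\delta$ be a constant depending only on $\delta$, to be chosen last. Guess the at most $1/\eta$ sets of an optimal selection that cost more than $\eta$. Fix these and all zero-cost sets, and delete the other sets costing more than $\eta$.

From now on, $V_1$ denotes the remaining sets, and $p(X)$ includes the contribution of the fixed sets. We extend $p$ affinely to $x\in[0,1]^n$. Let $X^*$ be the rest of the optimal selection, and put $p^*=p(X^*)$. It suffices to find a feasible selection of cost at most $b(X^*)+4\delta$. This gives the ratio $1+8\delta$, and $\delta$ can then be rescaled.

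### 3.1. The Oracle and Its Tilts

For $p\in[0,1]^m$, let $\sigma$ be a sum of independent Bernoulli variables with parameters $p_i$. Denote its mean by $\mu$ and its variance by $v$, and put $Q(p)=\mathbb P(\sigma<\tau)$. A dynamic program evaluates $Q$ exactly in polynomial time [1, 15, 16]. We write $Q(X)$ for $Q(p(X))$, and likewise for other functions of $p$. We use four standard facts.

- **(F1)** The mass function of $\sigma$ is log-concave, and its support is an interval.
- **(F2)** For an integer $k$, $\mathbb P(\sigma=k)\ge\mathbb P(\sigma=k-1)$ if $\mu\ge k$. The reverse inequality holds if $\mu\le k-1$ (Darroch [4]).
- **(F3)** $\max_k\mathbb P(\sigma=k)=\Theta((1+v)^{-1/2})$. The lower bound follows from Chebyshev's inequality, and the upper bound from Fourier inversion with $|\mathbb Ee^{\mathrm iu\sigma}|\le e^{-2v\sin^2(u/2)}$.
- **(F4)** For $\ell>0$, a deviation from $\mu$ of at least $\sqrt{2v\ell}+\ell$ in a given direction has probability less than $e^{-\ell}$ (Bernstein's inequality).

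For a *tilt* $\theta\in\mathbb R$, put
$$s=e^{-\theta},\qquad y_i=1-(1-s)p_i,\qquad \tilde p_i=sp_i/y_i,\qquad E_\theta(p)=-\sum_i\ln y_i-(\tau-1)\theta.$$
Let $\tilde\sigma,\tilde\mu,\tilde v$ correspond to $\tilde p$. Let $h_i$ be the probability that the tilted trials other than $i$ have exactly $\tau-1$ successes. Since $\mathbb P(\sigma=k)=s^{-k}\,\mathbb P(\tilde\sigma=k)\prod_iy_i$, we have
$$Q=e^{-E_\theta}\sum_{k<\tau}s^{\tau-1-k}\,\mathbb P(\tilde\sigma=k),\qquad -\frac{\partial Q}{\partial p_i}=e^{-E_\theta}\frac{h_i}{y_i}.\tag{7}$$
Direct calculation also gives
$$\frac{\partial E_\theta}{\partial\theta}=\tilde\mu-\tau+1,\qquad \frac{\partial\tilde\mu}{\partial\theta}=-\tilde v,\qquad e^{-|\theta|}v\le\tilde v\le e^{|\theta|}v.\tag{8}$$
For $\theta>0$, equation (7) gives $Q\le e^{-E_\theta}$. Moreover, up to an additive constant, $E_\theta(X)$ is the function $\Psi$ of Section 2 with $\alpha_{ij}=(1-s)a_{ij}$. The threshold condition $\sum_ja_{ij}\le1$ supplies the assumption $y_i(V_1)>0$.

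**Lemma 3.1.** *Suppose $|\tilde\mu-\tau+\frac12|\le\frac14$, and let $\bar h=\max_k\mathbb P(\tilde\sigma=k)$. Then $\mathbb P(\tilde\sigma=\tau-1)$ and $\mathbb P(\tilde\sigma=\tau)$ are at least $\bar h/6$. For all items $i,l$,*
$$\bar h/6\le h_i\le2\bar h,\qquad |h_i-h_l|\le4\bar h\,|\tilde p_i-\tilde p_l|.$$

*Proof.* By (F2), $\bar h$ is attained at $\tau$ or $\tau-1$. The cases are symmetric, so assume it is attained at $\tau$, and let $\rho=\mathbb P(\tilde\sigma=\tau-1)/\bar h$. By (F1), $\frac14\le\mathbb E(\tau-\tilde\sigma)\le\sum_{k\ge1}k\rho^k$. This forces $\rho\ge1/6$.

The mass function without trial $i$ is unimodal, so its value $h_i$ at $\tau-1$ is at least one of the two neighboring values. Hence $h_i$ is at least $\mathbb P(\tilde\sigma=\tau-1)$ or at least $\mathbb P(\tilde\sigma=\tau)$.

Deleting a trial at most doubles the largest mass. Thus $h_i\le2\bar h$, and the masses $\pi_k$ without trials $i$ and $l$ are at most $4\bar h$. Finally, $h_i-h_l=(\tilde p_i-\tilde p_l)(\pi_{\tau-1}-\pi_{\tau-2})$. ∎

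### 3.2. A Greedy Approach for Large Variance

Put $d_j=\sum_ia_{ij}$, and order the sets by nonincreasing $d_j/b_j$. Let $X^0$ be the shortest prefix of cost at least $b(X^*)+\delta$, or $V_1$ if there is none. Write $v^*$ for the variance at $p^*$.

**Proposition 3.2.** *There is an absolute constant $C_0\ge1$ such that, if $Q(X^*)=e^{-\ell}\in(0,1/2]$ and $Q(X^0)>Q(X^*)$, then both $v^*$ and $D=\sum_{j\in X^*\triangle X^0}d_j$ are at most $C_0\ell/\delta^2$.*

*Proof.* Here $X^0\ne V_1$, so $b(X^0\setminus X^*)\ge(1+\delta)b(X^*\setminus X^0)$. By the ordering, the same inequality holds for $d$. Thus $z=p(X^0)-p^*$ satisfies $\|z\|_1\le D$ and $\sum_iz_i\ge\delta D/3$.

Along $p^*+tz$, $0\le t\le1$, the mean $\mu(t)$ increases and the variance stays within $D$ of $v^*$. We have $Q(X^0)\ge e^{-\ell}$ and $1-Q(X^*)\ge e^{-\ell}$. Applying (F4) at the two endpoints gives
$$|\mu(t)-\tau|\le\sqrt{2(v^*+D)\ell}+\ell\qquad\text{for all }t.$$
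Since $\mu(1)-\mu(0)\ge\delta D/3$, it follows that $D=O(\sqrt{v^*\ell}/\delta+\ell/\delta^2)$. It remains to bound $v^*$.

Suppose $v^*\ge C\ell/\delta^2$ for a large absolute constant $C$. Then $D\le v^*/2$ and $|\mu(t)-\tau|+4\le\delta v^*/50$. At any point of the segment, delete two trials $i,l$, and let $\pi_k$ be the remaining mass function. Its variance is at least $v^*/4$. By (8), the tilts $\pm\delta/10$ move its mean below $\tau-2$ and above $\tau-1$, respectively. By (F2), $\pi_{\tau-2}$ and $\pi_{\tau-1}$ are therefore within a factor $e^{\delta/10}$.

Both $-\partial Q/\partial p_i$ and $-\partial Q/\partial p_l$ are convex combinations of these two masses. So all the numbers $-\partial Q/\partial p_i$ lie in some interval $[\lambda,e^{\delta/10}\lambda]$ with $\lambda\ge0$. Hence
$$-dQ/dt\ge\lambda\big(\delta/3-(e^{\delta/10}-1)\big)D\ge0$$
along the segment. This contradicts $Q(X^0)>Q(X^*)$. ∎

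### 3.3. A Linear Programming Approach near a Known Selection

**Proposition 3.3.** *Suppose that we are given a constant $B\ge1$, a selection $\hat X$, and a tilt with rational $s\le12$ of polynomial encoding length. Put $\hat y_i=y_i(\hat X)$, and assume*
$$|\tilde\mu(p^*)-\tau+\tfrac12|\le\tfrac18,\qquad \sum_{j\in X^*\triangle\hat X}\ \sum_ia_{ij}/\hat y_i\le B.\tag{9}$$
*In time $N^{O_{\delta,B}(1)}$ we can compute a list containing a selection $X$ with $Q(X)\le Q(X^*)$ and $b(X)\le b(X^*)+3\delta+O_{\delta,B}(\eta)$.*

*Proof.* Let $\gamma\le\delta$ be sufficiently small in terms of $\delta$ and $B$. Let $x^*,\hat x$ be the incidence vectors of $X^*,\hat X$. The functions $\Delta_i(x)=\sum_ja_{ij}|x_j-\hat x_j|/\hat y_i$ are affine on $[0,1]^n$. Guess $R=\{i:\Delta_i(x^*)>\gamma\}$, which has at most $B/\gamma$ items.

Make each item of $R$ its own *group*, and group the other items by the value of $\lfloor\tilde p_i(\hat X)/\gamma\rfloor$. For a group $\Gamma$, put $\lambda_\Gamma(x)=\sum_{i\in\Gamma}p_i(x)/\hat y_i$. Define
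$$\mathcal P=\Big\{x\in[0,1]^n:\ b^\top x\le2,\ \ \Delta_i(x)\le3\gamma\ \ (i\notin R),\ \ \sum_{i\notin R}\Delta_i(x)\le3B\Big\}.$$

*The linear program.* Put $z_i(x)=(p_i(x)-p_i^*)/\hat y_i$. For the analysis, let $\bar x$ maximize $\sum_{i\notin R}z_i(x)^+$ over $\mathcal P$, with value $D$. Set
$$x'=x^*+\delta(\bar x-x^*)^+,\qquad x''=x'+\xi(\mathbf 1-x'),\qquad \xi=\gamma/(m+n).$$
Since $\sum_{j\notin\hat X}a_{ij}\le1-p_i(\hat X)\le\hat y_i$, we have $\Delta_i(x'')\le\Delta_i(x^*)+\delta\Delta_i(\bar x)+\xi$. Also $b^\top x''\le b(X^*)+3\delta$. Thus $x''\in\mathcal P$.

Every nonzero entry of $\mathbf 1-x'$ is at least $1-\delta$. So each residual $\lambda_\Gamma(\mathbf 1)-\lambda_\Gamma(x')$ is zero or has a logarithm of polynomial magnitude. Guess its value $\rho_\Gamma$, rounded down to a power of $1-\xi$ if it is nonzero. Solve
$$\min\{b^\top x:\ x\in\mathcal P,\ \ \lambda_\Gamma(\mathbf 1)-\lambda_\Gamma(x)\le\rho_\Gamma\text{ for all }\Gamma\}.$$
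The point $x''$ is feasible, and every feasible $x$ has $\lambda_\Gamma(x)\ge\lambda_\Gamma(x')$ for all $\Gamma$.

Take an optimal vertex $x$. At most $B/\gamma$ of the constraints $\Delta_i\le3\gamma$ are tight, so $x$ has $O(B/\gamma)$ fractional entries. Rounding them up gives a selection of the stated cost. It remains to prove $Q(p(x))\le Q(p^*)$.

*Feasibility.* Let $z=z(x)$. Its sum over each group is nonnegative. Lower its entries in $R$ to zero. Then $\|z\|_1\le4B$, and
$$\sum_iz_i\ge\sum_{i\notin R}z_i(x')\ge\delta D\ge\delta\sum_iz_i^+\ge\frac\delta2\|z\|_1.$$
If $\sum_iz_i>1/200$, lower positive entries toward zero, keeping all group sums nonnegative, until the total is $1/200$. In either case,
$$\delta'\|z\|_1\le\sum_iz_i\le1/200,\qquad \delta'=\min\{\delta/2,\,1/(800B)\}.$$
Suppose that coefficients $\chi_i\in[\chi_-,\chi_+]$ vary by $O(\gamma)$ within each group. Because the group sums are nonnegative,
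$$\chi_-\sum_iz_i-O(\gamma)\|z\|_1\le\sum_i\chi_iz_i\le\chi_+\sum_iz_i+O(\gamma)\|z\|_1.\tag{10}$$

Consider the segment $p_i(t)=p_i^*+t\hat y_iz_i$, whose endpoint is at most $p(x)$. Only items outside $R$ move, and they satisfy $|p_i(t)-p_i(\hat X)|\le3\gamma\hat y_i$. For these items $\hat y_i/y_i=1+O(\gamma)$. We also have
$$\frac{\partial\tilde p_i}{\partial p_i}=\frac{s}{y_i^2},\qquad \frac{s}{y_i}=\tilde p_i+s(1-\tilde p_i)\le12.$$
Hence $\tilde p_i$ and $s/y_i$ vary by $O(\gamma)$ within each group, at every point of the segment.

Apply (10) with $\chi_i=s\hat y_i/y_i^2\in[0,13]$. This gives $|d\tilde\mu/dt|\le13/200+O(\gamma B)\le1/8$, so Lemma 3.1 holds along the whole segment. We may therefore apply (10) with $\chi_i=h_i\hat y_i/(\bar hy_i)\ge1/7$. By (7),
$$-dQ/dt\ge e^{-E_\theta}\,\bar h\,\big(\delta'/7-O(\gamma)\big)\|z\|_1\ge0.$$
Thus $Q(p(x))\le Q(p(1))\le Q(p^*)$. ∎

### 3.4. The Approximation Scheme

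Put $L=\lceil\log_2(1/\epsilon)\rceil$. A *grid tilt* is an integer multiple of $\ln(1+1/(8m))$. By (8), between consecutive grid tilts $\tilde\mu$ changes by at most $1/32$ and $E_\theta$ by at most $1$. The integers $K_0$ and $B$ in Algorithm 2 depend only on $\delta$.

**Algorithm 2: Approximation scheme for a normalized instance**

1. Start a list with all prefixes of the order in Section 3.2.
2. For each grid tilt $\theta\in(0,4L+2]$ and each integer $1\le K\le\max\{2L+1,K_0\}$, add the output of Proposition 2.3 for $E_\theta$.
3. For each $\hat X$ listed in Steps 1 and 2 and each grid tilt in $[-\ln12,4L+2]$, add the output of Proposition 3.3.
4. Return the cheapest listed $X$ for which the oracle confirms $Q(X)\le\epsilon$.

**Theorem 3.4.** *For $0<\epsilon\le1/2$, problem (1) has a randomized algorithm with running time $(N/\epsilon)^{O_\delta(1)}$ that always returns a feasible selection if one exists. With probability at least $2/3$, the selection costs at most $1+\delta$ times the optimum.*

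*Proof.* The running time follows from $e^K=O_\delta(\epsilon^{-O(1)})$. The full selection of the original instance serves as a feasible fallback. We show that, for the correct normalization, the list contains a feasible selection of cost at most $b(X^*)+4\delta$. Each case below relies on at most one call of Proposition 2.3.

Let $\theta^*$ be the supremum of the grid tilts with $\tilde\mu(p^*)\ge\tau-\frac12$. Such tilts exist, because at least $\tau$ entries of $p^*$ are positive. By (8),
$$E_\theta(X^*)\ge\theta/2\qquad\text{for }0\le\theta\le\theta^*.\tag{11}$$
For $\theta\ge0$, let $g(\theta)$ be the gain (2) for $E_\theta$. Then $E_\theta(X^*)+g(\theta)$ is the maximum of $E_\theta(X^*\cup U)$ over $b(U)\le2\delta$. It vanishes at $\theta=0$ and changes by at most $1$ per grid step.

*Case 1: $E_\theta(X^*)+g(\theta)\ge2L$ for some grid tilt $\theta\in(0,\theta^*]$.* At the smallest such tilt, this sum is at most $2L+1$. By (11), $\theta\le4L+2$ and $g(\theta)\le K:=2L+1$. Proposition 2.3(ii) gives $E_\theta(X^2)\ge2L-K/4\ge L$. Hence $Q(X^2)\le e^{-L}\le\epsilon$.

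In the remaining cases $\theta^*\le4L$, and we use the tilt $\theta^*$. The first condition in (9) holds. By (7), Lemma 3.1 and (F3),
$$Q(X^*)=\Omega\big(e^{-E_{\theta^*}(X^*)}(1+\tilde v(p^*))^{-1/2}\big).\tag{12}$$
Moreover, $s\le12$. Indeed, at $p^*$ Lemma 3.1 gives $\mathbb P(\sigma=\tau)\le(6/s)\,\mathbb P(\sigma=\tau-1)$. If $s>12$, then (F1) gives $1-Q(X^*)<Q(X^*)$, contradicting $\epsilon\le1/2$.

Put $\theta_0=\delta/(2\sqrt{C_0})$.

*Case 2: $\theta^*\ge\theta_0$ and $g(\theta^*)\ge K_0$.* Take $K=\lceil g(\theta^*)\rceil\le2L$. Proposition 2.3(ii) gives $E_{\theta^*}(X^2)\ge E_{\theta^*}(X^*)+K/4$. Starting from $p(X^2)$, lower the entries that exceed those of $p^*$, never going below them, until this inequality is an equality. Call the result $p$.

Write $\psi_i=-\ln y_i$. Since $X^*\subseteq Y$ and $X^1\subseteq X^2\cap Y$, Proposition 2.3(i) gives $\sum_i(\psi_i(p^*)-\psi_i(p))^+\le15M$. Thus $\sum_i|\psi_i(p^*)-\psi_i(p)|\le31M$. Also
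$$\frac{d\tilde p_i}{d\psi_i}=\frac{s}{(1-s)y_i}\le\frac1{1-s}=O_\delta(1),$$
so $\tilde v(p^*)\le\tilde v(p)+O_\delta(K)$.

By (7) and (F3), $Q(p)=O_\delta\big(e^{-E_{\theta^*}(p)}(1+\tilde v(p))^{-1/2}\big)$. Comparing with (12), we obtain
$$\frac{Q(X^2)}{Q(X^*)}\le\frac{Q(p)}{Q(X^*)}=O_\delta\big(\sqrt K\,e^{-K/4}\big).$$
Choose $K_0$ so that this bound is at most $1$ for all $K\ge K_0$. Then $X^2$ is feasible.

*Case 3: $\theta^*\ge\theta_0$ and $g(\theta^*)<K_0$.* Take $K=K_0$ in Proposition 2.3. For every $X\subseteq Y$,
$$(1-s)\sum_{j\in Y\setminus X}\sum_i\frac{a_{ij}}{y_i(Y)}=\sum_i\Big(\frac{y_i(X)}{y_i(Y)}-1\Big)\le e^{\Psi(Y)-\Psi(X)}.$$
Apply this to $X^*$ and to $X^1$, and use $y_i(X^1)\ge y_i(Y)$. It follows that $\hat X=X^1$ satisfies (9) with $B=O_\delta(1)$.

*Case 4: $\theta^*<\theta_0$.* The prefix $X^0$ costs at most $b(X^*)+2\delta$, so assume it is infeasible. Write $Q(X^*)=e^{-\ell}$. Proposition 3.2 gives $v^*,D\le C_0\ell/\delta^2$.

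If $\theta^*\ge0$, then (8) gives $E_{\theta^*}(X^*)\le1+2\theta_0^2v^*\le1+\ell/2$, which we substitute into (12). If $\theta^*<0$, tilting raises every probability. Then $Q(X^*)\ge\mathbb P(\tilde\sigma=\tau-1)$, and Lemma 3.1 and (F3) apply. In both situations,
$$\ell\le\ell/2+\tfrac12\ln(1+12C_0\ell/\delta^2)+O(1).$$
Hence $\ell$ and $D$ are $O_\delta(1)$. Since every $y_i\ge1/2$, the selection $\hat X=X^0$ satisfies (9) with $B=O_\delta(1)$.

Choose $B$ large enough for Cases 3 and 4. Then choose $\eta$ so that the term $O_{\delta,B}(\eta)$ in Proposition 3.3 is at most $\delta$. That proposition supplies the required selection in both cases. ∎

## 4. Hardness of PPSC with Linear Thresholds

### 4.1. Superpolynomially Small Risk Levels

The randomized Gap Exponential Time Hypothesis (Gap-ETH) asserts that there are constants $c,c'>0$ for which the following task has no randomized $O(2^{c\nu})$-time algorithm. Given a 3-CNF formula with $\nu$ variables and $O(\nu)$ clauses, distinguish a satisfiable formula from one in which every assignment violates more than a $c'$ fraction of the clauses.

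We use a consequence proved by Chalermsook et al. [2, Lemma 5.21]. Under Gap-ETH, for every function $t$ and constant $\rho>0$, no algorithm with running time $t(k)\nu^{O(1)}$ finds $k$ vertices spanning at least $\rho\binom k2$ edges in every $\nu$-vertex graph that contains a $k$-clique.

**Proposition 4.1.** *Assume Gap-ETH. Let $\omega$ be any computable, nondecreasing, unbounded function, and let $C\ge1$ be an integer. There is no randomized polynomial-time $C$-approximation for (1) on unit-cost instances with $\epsilon\ge m^{-\omega(m)}$.*

*Proof.* Take a $\nu$-vertex graph containing a $k$-clique, $k\ge2$, and put $\xi=1/(2k\nu^2)$. The items are the edges. Each edge has a private set of weight $1-2k\xi$. Each vertex gives $k$ identical sets, each with weight $\xi$ on every incident edge. Set
$$\tau=\binom k2,\qquad \epsilon=\xi^{2Ck^2}/4.$$
The clique gives a selection of at most $2k^2$ sets that covers $\tau$ items with certainty.

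Let $X$ be feasible with $|X|\le2Ck^2$. An item whose private set is not selected has $p_i\le\nu^{-2}$, so all such items are missed with probability at least $1/2$. There are at most $2Ck^2$ other items, and each one with $p_i<1$ is missed with probability at least $\xi$. So with probability at least $2\epsilon$, only items with $p_i=1$ are covered.

Feasibility therefore requires at least $\binom k2$ edges with $p_i=1$. Their endpoints have all $k$ copies selected, so there are at most $2Ck$ endpoints. Deleting a vertex of minimum degree does not decrease edge density. We can thus extract $k$ vertices of density at least $\binom k2/\binom{2Ck}2\ge1/(8C^2)$.

Finally, $\epsilon\ge\nu^{-9Ck^2}$. Add isolated items until $m\ge\nu$ and $\omega(m)\ge9Ck^2$. The instance then satisfies $\epsilon\ge m^{-\omega(m)}$ and has size $t(k)\nu^{O(1)}$. A polynomial-time $C$-approximation would contradict the result quoted above. ∎

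### 4.2. Fixed Risk Levels

**Proposition 4.2.** *Fix a rational $\epsilon\in(0,1/2]$. Problem (1) is strongly NP-hard, even with unit costs and $\tau=1$. A deterministic $(1+\delta)$-approximation with running time $t(\delta)N^{O(1)}$, for computable $t$, would imply $\mathrm{FPT}=\mathrm W[1]$. A randomized one would give randomized fixed-parameter algorithms for $\mathrm W[1]$.*

*Proof.* We reduce from $k$-Clique on a $\nu$-vertex graph, which is NP-hard and W[1]-complete [7]. Create an item for each edge, and $\nu-\deg(u)$ private items for each vertex $u$. Vertex $u$ is a set with weight $\xi=1/(4\nu^2)$ on each of its $\nu$ items.

A selection of $l$ vertices spanning $r$ edges covers nothing with probability
$$(1-\xi)^{\nu l}\rho^{\,r}\ge1-\xi\nu l\ge3/4,\qquad \rho=\frac{1-2\xi}{(1-\xi)^2}\le1-\xi^2.$$
Let $q_k$ be this probability for $l=k$ and $r=\binom k2$. Add one more set, with weight $1-q$ on a new item, where $q\in(\rho\epsilon/q_k,\ \epsilon/q_k]$. We can choose $q$ with denominator $O(\nu^4/\epsilon)$, so all numerators and denominators are polynomially bounded.

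Every feasible selection contains the new set. Together with $k$ vertices, it is feasible exactly when those vertices form a clique. By monotonicity, the optimum is at most $k+1$ exactly when a $k$-clique exists. An approximation with $\delta<1/(k+1)$ decides this. ∎

## 5. Conclusions and Future Work

We have located the risk levels at which PPSC with linear thresholds is approximable. For every constant $c$, instances with $m^{-c}\le\epsilon\le1/2$ have a randomized polynomial-time approximation scheme that keeps the chance constraint intact. If the exponent $c$ may grow with $m$, however slowly, then Gap-ETH rules out every constant factor. This also separates the two coverage models of [15], because independent coverage is as hard as set covering already at $\epsilon=1/2$.

Our scheme is a complexity result: its exponent grows rapidly with $1/\delta$, and we make no claim about its computational performance. It would be useful to find the best dependence on $\delta$ and to derandomize Lemma 2.1, the only randomized step. Another open question is the best approximation ratio, as a function of $\epsilon$, for risk levels below the threshold.
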